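# Semi-Supervised Clustering in a Hidden Embedding with Near-Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A few same-cluster queries recover a clustering with a margin if the learner knows the space in which the margin holds. If that space is an arbitrary unknown linear embedding, the number of queries must grow exponentially with the dimension. We show that the growth becomes linear when each cluster's embedding is its own whitening map, the usual choice in adaptive-metric clustering. For $n$ arbitrary points in $\mathbb R^m$, $k$ clusters and margin $1+\varepsilon$, a polynomial-time algorithm recovers the clustering exactly with $\tilde O(k^2m/\varepsilon)$ queries. In high dimension this is optimal in $k$, $m$ and $\varepsilon$ simultaneously, up to logarithmic factors.

The guarantee extends to distance-weak oracles, which may answer "not-sure" on pairs more than $2\rho$ cluster radii apart in the hidden embedding. For high-dimensional clusters there is a sharp threshold at $\rho=1/\sqrt2$. Above it, no data point near a center is needed. Below it, exponentially many queries are necessary even when such points exist.

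## 1 Introduction

A clustering depends on a notion of distance, and the right one is seldom known in advance. Semi-supervised methods obtain the missing knowledge from a domain expert. In the semi-supervised active clustering (SSAC) framework of Ashtiani et al. [1], the expert says whether two points share a cluster. If every cluster has a fixed Euclidean margin around its mean, $O(k^2\log k+k\log n)$ queries suffice for exact recovery.

Kim and Ghosh [2, 3] let the expert abstain on geometrically ambiguous pairs. Their guarantees require a data point near each center. As in [1], the learner is handed the space in which the expert judges distances, and [2] proposes embedding learning as the next step.

The existing results on that step are discouraging. Bressan et al. [4] give each cluster an arbitrary unknown linear embedding and center. They prove that exact recovery then needs exponentially many queries in the dimension, and the algorithms of [4, 5] pay this price. Polynomial bounds are known when stronger queries are added [6, 7].

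This leads to our question: *can a learner find the expert's embedding while it clusters, using only a few same-cluster queries?*

SSAC already ties each center to its cluster by taking the mean. We tie the metric to the cluster in the same way, by taking the inverse covariance. This is the metric of a fitted Gaussian, and it underlies standard adaptive-metric methods [8, 9]. We assume nothing about the distribution of the points, the cluster sizes or the condition numbers. Our results are as follows.

- Exact recovery takes $\tilde O(k^2m/\varepsilon)$ queries and polynomial time (Theorem 1).
- In high dimension, $\Omega(k^2m/\varepsilon)$ queries are necessary. A dependence on $\log n$ is also necessary (Theorem 3).
- For distance-weak oracles we determine the threshold for recovery (Theorems 2 and 4).
- The expert's embedding may differ from whitening by any distortion smaller than the margin. Any larger distortion restores the exponential cost (Proposition 5).

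The difficulty is that a small uniform sample does not determine a covariance matrix: one unseen point can change the metric completely. We show that such a point also enlarges the cluster's radius, and the margin then makes typical points easy to certify. If there is no such point, a rough estimate of the metric can be refined until it is accurate enough.

We build on several earlier ideas. Removing a constant fraction of the data per round, with one-sided error, follows [4, 5]. The exchangeability argument for leverage scores is due to Cohen et al. [10]. The residual bound in our refinement step is of the kind used for Nyström approximation [11]. As in [3], concentration comes from [12]. Complete proofs are in the appendices.

## 2 Problem Setting

Let $\mathcal X\subset\mathbb R^m$ have $n$ points. Passing to the affine hull, we may assume $m\le n$. A clustering $\mathcal C=\{C_1,\dots,C_k\}$ is a partition of $\mathcal X$. Cluster $C_i$ has mean $\mu_i$, covariance
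$$\Sigma_i=\frac1{|C_i|}\sum_{x\in C_i}(x-\mu_i)(x-\mu_i)^\top,$$
and dimension $m_i=\operatorname{rank}\Sigma_i$.

For a positive semidefinite matrix $A$, put
$$\ell_A(z)=\inf\{u\ge0: zz^\top\preceq uA\}.$$
This equals $z^\top A^+z$ if $z$ lies in the range of $A$, and is infinite otherwise. The hidden distance and radius of $C_i$ are
$$d_i(x,y)=\ell_{\Sigma_i}(x-y)^{1/2},\qquad r_i=\max_{x\in C_i}d_i(x,\mu_i).$$
Thus $d_i$ is Euclidean distance after whitening $C_i$. The average of $d_i(x,\mu_i)^2$ over $C_i$ is $m_i$, so $r_i^2\ge m_i$.

**Definition 1 (Whitened $\gamma$-margin).** For $\gamma>1$, the clustering $\mathcal C$ has whitened $\gamma$-margin if
$$\gamma\,d_i(x,\mu_i)<d_i(y,\mu_i)\qquad\text{for all } i\in[k],\ x\in C_i,\ y\in\mathcal X\setminus C_i.$$

This condition is invariant under invertible affine maps, and it allows different clusters to have the same mean. It is a special case of the ellipsoidal margin of [4]. It replaces the Euclidean margin of [1] and does not generalize it.

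A query $Q(x,y)$ returns $1$ (same cluster), $-1$ (different clusters) or $0$ (not-sure). A *perfect* oracle always gives the correct answer $\pm1$.

**Definition 2 ($\rho$-reliable oracle).** Let $\rho\in(0,1]$. An oracle is $\rho$-reliable if it never returns $1$ for points of different clusters, and returns $1$ whenever $x,y\in C_i$ and $d_i(x,y)\le2\rho r_i$. Its answers are otherwise arbitrary.

**Definition 3 (Global distance-weak oracle, after [2]).** This oracle returns $0$ in the following two cases and answers correctly in all others:

- (a) $x\in C_i$, $y\in C_j$, $i\ne j$, and $d_i(x,\mu_i)>\rho r_i$ or $d_j(y,\mu_j)>\rho r_j$;
- (b) $x,y\in C_i$ and $d_i(x,y)>2\rho r_i$.

The global oracle is $\rho$-reliable. So is the local oracle of [2] when read in the hidden distances, since it differs only on pairs from different clusters.

**Problem Formulation.** The learner receives $\mathcal X$, $k$, $\gamma$, a failure probability $\delta$, and an oracle for a clustering with whitened $\gamma$-margin. It must output that clustering exactly. The means, covariances and radii are unknown. Throughout,
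$$\varepsilon=\min\{\gamma-1,1\},\qquad L=\left\lceil c_0\log\frac{2n}{\varepsilon\delta}\right\rceil,$$
where $c_0$ is a sufficiently large absolute constant. All draws are independent and uniform, with replacement.

## 3 SSAC in a Hidden Embedding

Algorithm 1 keeps a set $U$ of unassigned points. For each discovered cluster it keeps an assigned part $K_i$ and a list of members called its *panel*. A *membership test* declares $x\in C_i$ if $Q(x,y)=1$ for some $y$ in the panel. With a perfect oracle, the test uses a single panel point.

> **Algorithm 1: SSAC for hidden embeddings** (panel size $t$)
>
> Set $U=\mathcal X$ and $s=4kt$. While $U\neq\emptyset$, for at most $\lceil16\ln n\rceil+1$ rounds:
>
> **Phase 1.** Draw $s$ points from $U$ and test each against the discovered clusters. Query all pairs among the draws that pass no test, and join two draws if the answer is $1$. Each connected component with at least $t$ draws opens a new cluster, with $K_i=\emptyset$ and its first $t$ draws as panel.
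>
> **Phase 2.** For each discovered cluster that received $s_i\ge t$ draws, compute $F_i=\mathrm{Peel}(U,K_i,s_i|U|/s)$. After all these calls, move each $F_i$ from $U$ to $K_i$.
>
> **Output:** the sets $K_i$.

The subroutine Peel certifies a constant fraction of the unassigned part of one cluster $C$. It uses homogeneous coordinates:
$$z_x=(1,x),\qquad\psi_x=z_xz_x^\top,\qquad M(S)=\sum_{x\in S}\psi_x .$$
Sums over samples count multiplicities. Every point that Peel draws is tested for membership in $C$.

> **Algorithm 2: $\mathrm{Peel}(U,K,\hat n)$**
>
> Set $b=128k(m+1)$, $\beta=b/|U|$, $J=\lceil128L/\varepsilon\rceil$, $h=\lceil400bL/\varepsilon\rceil$ and $p=h/|U|$.
>
> **1. Pilot.** Draw a sample $Z$ of $Jb$ points from $U$. Put $\widehat M=M(K)+M(Z\cap C)/(J\beta)$ and
> $$P=\{y\in U:\ell_{\widehat M}(z_y)\le2\beta\},\qquad U'=\{y\in U:\ell_{\widehat M}(z_y)\le6\beta\}.$$
> For a symmetric matrix $N$, define the score $\sigma_N(y)=z_y^\top(2\widehat M^+-\widehat M^+N\widehat M^+)z_y$.
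>
> **2. Refine.** Set $G=\emptyset$ and repeat $\lceil\log_2h\rceil$ times:
>
> - Draw samples $Z_1,Z_2,Z_3$ from $U$, of sizes $h$, $h$ and $4Lh$. Write $e(x)=\mathbf 1[x\in C]-\mathbf 1[x\in G]$.
> - Put $H=\operatorname{span}\{\psi_x:x\in Z_1,\ e(x)\ne0\}$ and $N_0=M(K\cup G)+p^{-1}\sum_{x\in Z_2}e(x)\psi_x$.
> - By linear programming, find $N\in N_0+H$ and $\xi\in\mathbb R$ such that $\sigma_N(y)\le\xi\Leftrightarrow y\in C$ for all $y\in Z_3\cap U'$. If they exist, set $G=\{y\in U':\sigma_N(y)\le\xi\}$.
>
> **3. Search.** Sort $U'$ by increasing $\sigma_{M(K\cup G)}$. Run a binary search as if the members of $C$ formed a prefix. Let $\widehat V$ be the prefix found.
>
> **Output:** $\widehat V\cap P$ if this set has at least $\hat n/4$ points, and $P$ otherwise.

**Perfect Oracle.** We first consider an expert who answers every query.

**Theorem 1.** *Suppose $\mathcal C$ has whitened $\gamma$-margin and the oracle is perfect. With probability at least $1-\delta$, Algorithms 1 and 2 with $t=12L$ output $\mathcal C$ after*
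$$O\!\left(\frac{k^2m}{\varepsilon}\,L^4\right)$$
*queries. The running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

*Sketch of Proof.* The set $P$ contains half of $C\cap U$, whether or not $\widehat M$ approximates $M(C)$. If some point of $C$ has large leverage, the margin keeps every outsider away from $P$. Otherwise $\widehat M$ has relative error $O(\sqrt\varepsilon)$. The score $\sigma_N$, which linearizes matrix inversion at $\widehat M$, then loses only $O(\varepsilon)$. Each refinement roughly halves the number of errors in $G$, and the search returns $C\cap U$ exactly. The output rule is correct in both cases, so the learner need not know which one holds. See Appendices A and B.

**Remark 1.** The theorem applies after any explicit feature map, with $m$ the number of features. The clusters therefore need not be convex in the original space.

**Distance-Weak Oracle.** Kim and Ghosh avoid ambiguous pairs by comparing every point with a representative near the center. In high dimension there is typically no such point. A panel whose *average* is near the center serves the same purpose, and whitening lets the learner assemble one without knowing any distance.

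**Theorem 2.** *Suppose $\mathcal C$ has whitened $\gamma$-margin, every cluster has dimension at least $m_0\ge1$, and the oracle is $\rho$-reliable with*
$$\theta:=2\rho^2-1-\frac1{m_0}>0.$$
*With probability at least $1-\delta$, Algorithms 1 and 2 with $t=\lceil54L/\theta^2\rceil$ output $\mathcal C$ after $O\big(k^2mL^5/(\varepsilon\theta^4)\big)$ queries. The running time is polynomial in the input size, $1/\varepsilon$, $1/\theta$ and $\log(1/\delta)$.*

*Sketch of Proof.* A whitened cluster has variance one in every direction. It therefore cannot be split into two parts with all cross distances above $2\rho r_i$. A small sample inherits this property, so its positive answers form a connected graph. See Appendix B.

## 4 Lower Bounds

The query lower bounds below hold for randomized algorithms with unlimited running time and success probability at least $2/3$. They are proved in Appendix C.

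**Query Complexity.** Theorem 1 is tight up to logarithmic factors in high dimension, and the dependence on $n$ cannot be removed.

**Theorem 3.** *Let $\gamma>1$ and $k,m\ge2$, and let the oracle be perfect. Recovering clusterings with whitened $\gamma$-margin requires:*

- *(a) $\Omega(k^2m/\varepsilon)$ queries on instances with $n=\Theta(km/\varepsilon)$, whenever $m\ge c_1\varepsilon^{-2}\log(2k/\varepsilon)$ for an absolute constant $c_1$;*
- *(b) $\Omega(km\log T)$ queries on instances with $n=\Theta(kmT)$, for every integer $T\ge3$.*

**Oracle Weakness.** The threshold for $\rho$ in Theorem 2 is also sharp.

**Theorem 4.** *Let $k=2$ and $\gamma>1$. Consider clusterings with whitened $\gamma$-margin and the global distance-weak oracle.*

- *(a) If $2\rho^2<1+1/m_0$, there are instances with clusters of dimension $m_0$ on which no algorithm succeeds with probability above $1/3$, even by querying all pairs.*
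- *(b) Fix $\rho<1/\sqrt2$ and $\gamma$. For large $m$, recovery requires $e^{\Omega(m)}$ queries. This holds even if each cluster has dimension at least $m-2$ and contains a point $x^*$ with $d_i(x^*,\mu_i)=O(r_i/\sqrt m)$.*

For $1/2<\rho<1/\sqrt2$, the instances in (b) satisfy the central-point hypothesis of [2] in the hidden distances. That hypothesis therefore does not suffice once the embedding is unknown.

**Other Embeddings.** Suppose the expert uses distances $d_i'$ from arbitrary unknown linear embeddings, and the $\gamma$-margin around the means holds for $d_i'$. Say that the expert has *distortion* $\Lambda$ if, after scaling, $d_i\le d_i'\le\Lambda d_i$ for all $i$.

**Proposition 5.** *Fix $\gamma>1$ and $\Lambda\ge1$, and let the oracle be perfect. If $\Lambda<\gamma$, then $O(k^2mL^4)$ queries suffice. If $\Lambda>\gamma$, then $e^{\Omega(m)}$ queries are necessary, already for $k=2$.*

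## 5 Conclusion and Future Work

When each cluster determines its own metric, the learner can find that metric during clustering, with a number of queries linear in the dimension. For high-dimensional clusters, abstentions cost only a further logarithmic factor at any fixed $\rho>1/\sqrt2$. Below that value they can make the cost exponential.

We have not determined the optimal logarithmic factors, the optimal dependence on $\varepsilon$ in low dimension, or the behavior at $\theta=0$. Another direction is a single embedding shared by all clusters, such as the one given by their pooled covariance.

## References

[1] H. Ashtiani, S. Kushagra, S. Ben-David. Clustering with same-cluster queries. NIPS, 2016.

[2] T. Kim, J. Ghosh. Relaxed oracles for semi-supervised clustering. arXiv:1711.07433, 2017.

[3] T. Kim, J. Ghosh. Semi-supervised active clustering with weak oracles. arXiv:1709.03202, 2017.

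[4] M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice. Exact recovery of mangled clusters with same-cluster queries. NeurIPS, 2020.

[5] M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice. On margin-based cluster recovery with oracle queries. NeurIPS, 2021.

[6] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.

[7] M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice, M. Thiessen. Active learning of classifiers with label and seed queries. NeurIPS, 2022.

[8] D. Gustafson, W. Kessel. Fuzzy clustering with a fuzzy covariance matrix. IEEE CDC, 1978.

[9] M. Bilenko, S. Basu, R. Mooney. Integrating constraints and metric learning in semi-supervised clustering. ICML, 2004.

[10] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[11] C. Musco, C. Musco. Recursive sampling for the Nyström method. NIPS, 2017.

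[12] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[13] A. Mazumdar, B. Saha. Query complexity of clustering with side information. NIPS, 2017.

[14] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

## Appendix A: Analysis of Peel

We use the matrix Bernstein inequality [12] in the following form. Let $Y_j$ be independent, centered, symmetric $D\times D$ matrices with $\|Y_j\|\le R$ and $\|\sum_j\mathbb EY_j^2\|\le v$. Except with probability $2De^{-L}$,
$$\Big\|\sum_jY_j\Big\|\le\sqrt{2vL}+\tfrac23RL.\tag{1}$$

**Lemma 6.** *Let $(g_x)_{x\in U}$ be vectors with $\sum_Ug_xg_x^\top\preceq B$ and $\ell_B(g_x)\le\tau$ for all $x$. Let $Z$ consist of $q|U|$ draws from $U$. Put $a=\tau L/q$ and $\Delta=\sqrt{2a}+2a/3$. Except with probability $2ne^{-L}$,*
$$-\Delta B\preceq\frac1q\sum_{x\in Z}g_xg_x^\top-\sum_{x\in U}g_xg_x^\top\preceq\Delta B.$$

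*Proof.* Multiply the vectors by $(B^+)^{1/2}$ and restrict to their span, which has dimension at most $n$. Each summand then lies between $0$ and $(\tau/q)I$, and the expectations sum to at most $I$. Apply (1) with $R=v=\tau/q$. ∎

**Lemma 7.** *Let $C$ be a cluster, $V=C\cap U$ and $K=C\setminus U$. Assume that membership tests are correct, $|V|\ge|U|/(8k)$, and $\hat n/2\le|V|\le2\hat n$. Except with probability $O(nL)e^{-L}$, Peel returns a subset of $V$ with at least $|V|/8$ points. It makes $O(kmL^3/\varepsilon)$ membership tests.*

*Proof.* The number of tests is $Jb+O(Lh\log h)+O(\log n)$, which is as claimed because $\log h=O(L)$. Below we use $O(L)$ events, each failing with probability $O(n)e^{-L}$, and assume that they all hold.

Write $M=M(C)$ and $\ell(y)=\ell_M(z_y)$. Let $\mu,\Sigma,d,r$ be the mean, covariance, distance and radius of $C$. Translating $\mu$ to the origin is an invertible linear change of the vectors $z_y$, and it turns $M$ into $|C|\operatorname{diag}(1,\Sigma)$. Hence $\ell(y)=(1+d(y,\mu)^2)/|C|$. With $\tau=(1+r^2)/|C|$,
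$$\ell(x)\le\tau\quad(x\in C),\qquad\ell(y)>(1+\varepsilon)\tau\quad(y\in\mathcal X\setminus C).\tag{2}$$
Indeed, if $C$ is a singleton then $\ell(y)=\infty$ outside $C$. Otherwise $r\ge1$, and $1+\gamma^2r^2\ge1+r^2+2\varepsilon r^2\ge(1+\varepsilon)(1+r^2)$.

**Step 1: $P$ contains half of $V$.** Split $Z$ into $J$ blocks of $b$ draws. Let $A_j$ be the sum of $\psi_x$ over the draws of block $j$ that lie in $V$. Say that block $j$ *covers* $x\in V$ if $\psi_x\preceq A_j$.

Consider $b+1$ draws, replace $z_x$ by zero when $x\notin V$, and let $A$ be the sum of their outer products. The $b+1$ values $\ell_A(z_x)$ sum to $\operatorname{rank}A\le m+1$, so at most $2(m+1)$ of them exceed $1/2$. If the last draw $x$ lies in $V$ and has $\ell_A(z_x)\le1/2$, then $\psi_x\preceq A-\psi_x$, so the first $b$ draws cover it. By exchangeability, the expected fraction of $V$ that one block fails to cover is at most
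$$\frac{|U|}{|V|}\cdot\frac{2(m+1)}{b+1}\le\frac18.$$

By Hoeffding's inequality, the average of these fractions over the blocks is at most $1/4$, except with probability $e^{-J/32}\le e^{-L}$. By Markov's inequality, at least half of $V$ is then covered by at least $J/2$ blocks. For such a point,
$$\widehat M\succeq\frac1{J\beta}\sum_jA_j\succeq\frac{\psi_x}{2\beta}.$$
Therefore
$$|P\cap V|\ge|V|/2.\tag{3}$$

**Step 2: the pilot error.** Apply Lemma 6 with $g_x=z_x\mathbf 1[x\in V]$, $B=M$ and $q=J\beta$. Put $\omega=\tau/(4\beta)$. Then $a\le\omega\varepsilon/32$, so
$$(1-\Delta)M\preceq\widehat M\preceq(1+\Delta)M,\qquad\Delta\le\frac{\sqrt{\omega\varepsilon}}4+\frac{\omega\varepsilon}{48}.\tag{4}$$

**Step 3: the case $\omega>1$.** Here $1+\Delta\le2\omega$. By (2) and (4), every $y\in U\setminus V$ satisfies
$$\ell_{\widehat M}(z_y)\ge\frac{\ell(y)}{2\omega}>\frac{\tau}{2\omega}=2\beta.$$
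Thus $P\subseteq V$, and both possible outputs are subsets of $V$. By (3), the output has at least $\min\{\hat n/4,|V|/2\}\ge|V|/8$ points. This settles the case $\omega>1$.

**Step 4: linearization when $\omega\le1$.** Now $\Delta\le2\sqrt\varepsilon/7$, so $M$ and $\widehat M$ have the same range. For the analysis, choose coordinates on this range in which $\widehat M=I$. We keep the notation $z_y,\psi_y,M$ and give matrices the Frobenius inner product. By (4),
$$\|M-I\|^2\le\Big(\frac\Delta{1-\Delta}\Big)^2\le\frac\varepsilon6,\qquad\|z_y\|^2\le\frac75\,\ell(y).$$
Since $\tau\le4\beta$, it follows that $V\subseteq U'$. Put $R=6\beta$. By the definitions of $U'$ and $h$,
$$\|\psi_y\|_F=\|z_y\|^2\le R\quad(y\in U'),\qquad\frac{7RL}p=\frac{42\,bL}{h}\le\frac\varepsilon9.\tag{5}$$

Call $N$ *accurate* if $|\langle\psi_y,M-N\rangle|\le(\varepsilon/9)\|z_y\|^2$ for all $y\in U'$. We have $\sigma_N(y)=z_y^\top(2I-N)z_y$ and
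$$0\preceq M^{-1}-(2I-M)=M^{-1}(I-M)^2\preceq\frac\varepsilon6M^{-1}.$$
So an accurate $N$ satisfies, on $U'$,
$$|\sigma_N(y)-\ell(y)|\le\Big(\frac\varepsilon6+\frac{7\varepsilon}{45}\Big)\ell(y)\le\frac\varepsilon3\,\ell(y).$$
Since $(1-\varepsilon/3)(1+\varepsilon)\ge1+\varepsilon/3$, the gap (2) gives
$$N\text{ accurate}\ \Longrightarrow\ V=\{y\in U':\sigma_N(y)\le(1+\varepsilon/3)\tau\}.\tag{6}$$

**Step 5: one refinement when $\omega\le1$.** Condition on the current set $G$, and let $E=G\triangle V\subseteq U'$. We show that the next set $G'$ satisfies
$$|G'\triangle V|\le|E|/2+L/p.\tag{7}$$

*The first sample.* By (1), at most $2p|E|+2L$ draws of $Z_1$ lie in $E$. Hence
$$\dim H\le2p|E|+2L.\tag{8}$$
Regard the $\psi_x$ as vectors. Put $\Gamma=\sum_{x\in E}\psi_x\otimes\psi_x$ and $\lambda=16R^2L/p$. Apply Lemma 6 to the vectors $\psi_x\mathbf 1[x\in E]$ with $B=\Gamma+\lambda I$, leverage bound $R^2/\lambda$, and $q=p$. Then $a=1/16$, so the relative error is at most $1/2$. The sampled quadratic form vanishes on $H^\perp$. For $W\in H^\perp$ this gives $\langle W,\Gamma W\rangle\le\frac12\langle W,(\Gamma+\lambda I)W\rangle$, that is,
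$$\sum_{x\in E}\langle W,\psi_x\rangle^2\le\lambda\|W\|_F^2.\tag{9}$$

*The second sample.* Condition on $Z_1$, and let $\Pi$ be the orthogonal projection onto $H^\perp$. The matrix
$$N^*=M-\Pi(M-N_0)$$
lies in $N_0+H$. We claim that it is accurate.

Fix $y\in U'$. Since $\mathbb EN_0=M$, the quantity $\langle\psi_y,M-N^*\rangle=\langle\Pi\psi_y,M-N_0\rangle$ is a sum of $h$ independent centered terms. By (5), each has absolute value at most $2R\|z_y\|^2/p$. By (9), their total variance is at most $\lambda\|z_y\|^4/p$. So (1) and (5) give
$$|\langle\psi_y,M-N^*\rangle|\le\Big(\sqrt{32}+\frac43\Big)\frac{RL}p\|z_y\|^2\le\frac\varepsilon9\|z_y\|^2.$$
A union bound over $y$ proves the claim. By (6), the linear program is feasible for every $Z_3$.

*The third sample.* Condition also on $Z_2$. Each condition $\sigma_N(y)\le\xi$ defines a halfspace in the space of pairs $(N,\xi)$, which has dimension $\dim H+1$. By the cell count for hyperplane arrangements, there are at most $(n+1)^{\dim H+1}\le e^{L(\dim H+1)}$ possible sets $G'$.

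A fixed $G'$ agrees with $V$ on $Z_3$ with probability at most $\exp(-4Lp\,|G'\triangle V|)$. So, except with probability $e^{-L}$, every candidate that agrees satisfies
$$|G'\triangle V|\le\frac{\dim H+2}{4p}\le\frac{|E|}2+\frac Lp,$$
where we used (8). This is (7).

**Step 6: conclusion when $\omega\le1$.** After $\lceil\log_2h\rceil$ refinements, (7) gives $|G\triangle V|\le|U|/h+2L/p\le3L/p$. For $y\in U'$, therefore,
$$|\langle\psi_y,M-M(K\cup G)\rangle|\le\frac{3RL}p\|z_y\|^2.$$
By (5), $M(K\cup G)$ is accurate. By (6), $V$ is a prefix of the sorted list, so $\widehat V=V$. By (3), $|\widehat V\cap P|\ge|V|/2\ge\hat n/4$, and Peel returns $V\cap P$. ∎

## Appendix B: Proofs of Theorems 1 and 2

**Lemma 8 (Panels).** *Under the hypotheses of Theorem 2, draw $t$ points from a cluster $C_i$. Call two points of $C_i$ adjacent if their distance is at most $2\rho r_i$. Except with probability $2e^{-L}$, the draws form a connected graph and every point of $C_i$ is adjacent to some draw.*

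*Proof.* Whiten $C_i$ within its affine hull, so that it has mean $0$ and covariance $I$. Write $r=r_i$ and $\kappa=2\rho^2-1=\theta+1/m_0$. If $u,u'\in C_i$ satisfy $\langle u,u'\rangle\ge-\kappa r^2$, then
$$\|u-u'\|^2\le2r^2+2\kappa r^2=4\rho^2r^2,$$
so they are adjacent.

Consider the average of $t$ independent copies of a random vector of norm at most $R$. Its expected distance from its mean is at most $R/\sqrt t$. By McDiarmid's inequality, the distance is at most $R(1+\sqrt{2L})/\sqrt t\le R\theta/3$, except with probability $e^{-L}$. Apply this to the draws $u_j$, whose average we call $\bar u$, and to the matrices $u_ju_j^\top$ in Frobenius norm. We obtain
$$\|\bar u\|\le\frac{\theta r}3,\qquad\Big\|\frac1t\sum_ju_ju_j^\top\Big\|\le1+\frac{\theta r^2}3.$$
Every $u\in C_i$ has $\langle u,\bar u\rangle\ge-\kappa r^2$, so it is adjacent to some draw.

For connectivity, split the draws into two nonempty groups, with proportions $\pi$ and $1-\pi$ and means $a$ and $a'$. Put $w=a-a'$, so that $\|w\|\le2r$. Then
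$$\langle a,a'\rangle=\|\bar u\|^2+(1-2\pi)\langle\bar u,w\rangle-\pi(1-\pi)\|w\|^2.$$
The quantity $\pi(1-\pi)\|w\|^2$ is the between-group variance in the direction of $w$. It is therefore at most $1+\theta r^2/3$. Since $r^2\ge m_0$,
$$\langle a,a'\rangle\ge-1-\theta r^2\ge-\kappa r^2.$$
The left side is the average inner product across the split, so some pair across the split is adjacent. ∎

*Proof of Theorems 1 and 2.* We show by induction over the rounds that membership tests are correct, that $K_i\subseteq C_i$, and that no cluster is opened twice.

An undiscovered cluster lies entirely in $U$, so the draws that land in it are independent and uniform on it. If there are at least $t$ of them, they form one component, and the first $t$ give a correct membership test. This is immediate for a perfect oracle and follows from Lemma 8 otherwise. Components never mix clusters. Draws from a discovered cluster pass its test, so it is not opened again.

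Let $V_i=C_i\cap U$. Let $s_i$ be the number of draws in $V_i$, with mean $\lambda_i=s|V_i|/|U|$. In both theorems $t\ge12L$. So by (1), except with probability $2ke^{-L}$,
$$|s_i-\lambda_i|\le\lambda_i/4+3L\le(\lambda_i+t)/4\qquad\text{for all }i.$$
There are two cases.

- If $s_i\ge t$, then $s_i/2\le\lambda_i\le2s_i$. Hence $|V_i|\ge|U|/(8k)$, and Lemma 7 applies to the call for $C_i$.
- If $s_i<t$, then $\lambda_i<2t$, so $|V_i|<|U|/(2k)$.

The clusters of the first kind thus contain at least half of $U$. By Lemma 7, the round assigns at least $|U|/16$ points, all correctly. After $\lceil16\ln n\rceil+1$ rounds, $U$ is empty and $K_i=C_i$ for all $i$. The total failure probability is $O(knL^2)e^{-L}$, which is at most $\delta$ for large $c_0$.

In each of the $O(L)$ rounds, Phase 1 makes $O(k^2t^2)$ queries and Phase 2 makes $O(k^2mL^3/\varepsilon)$ membership tests. A test costs one query in Theorem 1 and at most $t$ queries in Theorem 2. This gives both bounds. The computation consists of pseudoinverses, sorting and linear programs of polynomial size. ∎

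## Appendix C: Proofs of the Lower Bounds

The margin is unchanged if $\Sigma_i$ is replaced by the scatter matrix $W_i=|C_i|\Sigma_i$. Other notation is local to each proof.

### C.1 Proof of Theorem 3(a)

Put $N=\lfloor m/(32\varepsilon)\rfloor$ and $n=kN$. Draw $n$ standard Gaussian points in $\mathbb R^m$, and give them independent uniform labels in $[k]$. For large $c_1$, all classes have between $2$ and $2N$ points with probability at least $0.995$. Condition on such labels.

*The margin holds.* Consider a class with $\nu$ points, mean $\mu$ and scatter matrix $W$. If $\nu\le m$, every outsider almost surely lies off its affine hull, at infinite distance. Otherwise $m<\nu\le m/(16\varepsilon)$, so $\varepsilon<1/16$ and $\gamma=1+\varepsilon$.

For a member $x$, an orthogonal change of the sample gives $W=\sum_{j=1}^{\nu-1}g_jg_j^\top$, where the $g_j$ are independent standard Gaussians and $g_1=\sqrt{\nu/(\nu-1)}\,(x-\mu)$. The value $\ell_W(g_1)$ is the squared projection of a unit vector onto a uniformly random $m$-dimensional subspace of $\mathbb R^{\nu-1}$.

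For an outsider $y$, the vector $y-\mu$ is independent of $W$. By the Wishart identity [14, Theorem 3.2.12], $\|y-\mu\|^2/\ell_W(y-\mu)$ has law $\chi^2_{\nu-m}$. Thus
$$\ell_W(x-\mu)\sim\frac{\nu-1}\nu\cdot\frac{\chi^2_m}{\chi^2_{\nu-1}},\qquad\ell_W(y-\mu)\sim\frac{\nu+1}\nu\cdot\frac{\chi^2_m}{\chi^2_{\nu-m}},$$
where the numerator of the first ratio is a partial sum of its denominator. By chi-square tail bounds, each of the following fails with probability $O(e^{-c\varepsilon^2m})$, for an absolute $c>0$:
$$\ell_W(x-\mu)\le\frac{(1+\varepsilon)m}{(1-\varepsilon)\nu},\qquad\ell_W(y-\mu)\ge\frac{(1-\varepsilon)m}{\nu-m+\varepsilon\nu}\ge\frac{(1-\varepsilon)m}{(1-15\varepsilon)\nu}.$$
The second bound exceeds $\gamma^2$ times the first, because $(1+\varepsilon)^3(1-15\varepsilon)\le e^{-12\varepsilon}<(1-\varepsilon)^2$. Take a union bound over the $nk$ pairs of a point and a class. For large $c_1$, the size bounds and the margin hold together with probability at least $0.99$.

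*The labels are expensive.* We adapt the known $\Omega(nk)$ bound for unstructured partitions (see [13]). Let the algorithm have a budget of $q$ queries. On our distribution it succeeds with probability at least $0.66$.

Fix a point $x$ and put $j=\lfloor k/2\rfloor-1$. Condition on the positions, the algorithm's random bits and all other labels. With probability at least $0.99$, these labels include all $k$ values, so the $k$ choices for $x$ give distinct partitions.

Consider the run in which every query comparing $x$ with another point returns $-1$. Its first $j$ such queries involve at most $j$ labels. For any other label of $x$, an execution with at most $j$ queries about $x$ coincides with this run, whose output is correct for at most one label. Hence the probability of succeeding with at most $j$ queries about $x$ is at most $(j+1)/k+0.01\le0.51$.

Each point therefore appears in at least $\lfloor k/2\rfloor$ queries with probability at least $0.15$. So $2q\ge0.15\,n\lfloor k/2\rfloor=\Omega(k^2m/\varepsilon)$. ∎

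### C.2 Proof of Theorem 3(b)

Let $R=3\gamma$. In each of $\lfloor m/2\rfloor$ mutually orthogonal coordinate planes, place the $4T$ points $(\pm R^j,\pm R^{-j})$, $j\in[T]$. Choose a cutoff $u\in[T-1]$ separately for each plane. Put the points with $j\le u$ in $C_1$ and the others in $C_2$.

Both means are zero and both scatter matrices are diagonal. Each of the two nonzero coordinates of a member contributes at most $1/4$ to $\ell_{W_i}$, so members have $\ell_{W_i}\le1/2$. In a plane with cutoff $u$, the first diagonal entry of $W_1$ is at most $8R^{2u}$. Points of $C_2$ in that plane therefore have $\ell_{W_1}\ge R^2/8>\gamma^2/2$. The second coordinate gives the same bound with the clusters exchanged. So every choice of cutoffs has whitened $\gamma$-margin.

Take $\lfloor k/2\rfloor$ sufficiently distant translates of this set, and add a distant singleton if $k$ is odd. The resulting set has at least $(T-1)^{\lfloor k/2\rfloor\lfloor m/2\rfloor}$ valid clusterings. For fixed random bits, an algorithm with $q$ queries has at most $2^q$ outputs. Hence $q=\Omega(km\log T)$. ∎

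### C.3 Proof of Theorem 4

**Part (a).** Take $2m_0+2$ affinely independent points and split them into halves in any way. Outsiders are at infinite distance, so the margin holds. After whitening, each half is a regular simplex with squared radius $m_0$ and squared edge length $2(m_0+1)>4\rho^2m_0$. Every point is at distance exactly $r_i>\rho r_i$ from its center. The oracle therefore abstains on all pairs of distinct points. There are at least three splits, and their answers are identical.

**Part (b).** We use the following observation.

> **(★)** Suppose $T$ distinct clusterings of one set have pairwise disjoint sets of *special* points. Suppose also that a fixed table gives the oracle's answer to every query that avoids the special points of the true clustering. Then an algorithm with $q$ queries succeeds with probability at most $(2q+1)/T$ on a uniformly chosen clustering.

Indeed, fix the random bits and run the algorithm on the table. It touches the special points of at most $2q$ clusterings, and it gives the same output for all the others.

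*Construction.* Let $D=\lfloor m/2\rfloor-1$. Take orthonormal vectors $f_1,f_2$ and $e_{j,0},e_{j,1}$ for $j\in[D]$. Fix a small constant $\eta>0$, and put $T=\lfloor e^{c\eta^2D}\rfloor$ for a small absolute constant $c>0$. For each $\alpha\in[T]$, draw $s_\alpha\in\{0,1\}^D$ and $g_\alpha\in\{\pm1\}^D$ uniformly and independently. For a small $\zeta>0$, set
$$a_\alpha=f_1+\zeta\sum_jg_{\alpha j}\,e_{j,s_{\alpha j}},\qquad b_\alpha=f_2+\zeta\sum_jg_{\alpha j}\,e_{j,1-s_{\alpha j}}.$$
The data consist of all $\pm a_\alpha$, all $\pm b_\alpha$, and the *axis points* $\pm\lambda e_{j,0}$ and $\pm\lambda e_{j,1}$. Here $\lambda$ ranges over $\lfloor T/D\rfloor$ fixed distinct numbers in $[1,1+1/D]$.

For $\omega\in[T]$, clustering $\omega$ puts into $C_1$ all $\pm a_\alpha$ and the axis points along $e_{j,s_{\omega j}}$, $j\in[D]$. The remaining points form $C_2$. Both means are zero. The special points are $\pm a_\omega$ and $\pm b_\omega$.

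*Geometry.* We analyze $C_1$; the analysis of $C_2$ is identical. Multiply the coordinates along $e_{j,1-s_{\omega j}}$ by $\sqrt2/\zeta$, which does not change $d_1$. As $\zeta\to0$, the axis points of $C_1$ stay fixed. The point $a_\alpha$ tends to a vector orthogonal to them, namely
$$y_\alpha=\Big(\big(\sqrt2\,g_{\alpha j}\mathbf 1[s_{\alpha j}\ne s_{\omega j}]\big)_{j\in[D]},\ 1\Big).$$
Given $s_\omega$, the vectors $y_\alpha$ with $\alpha\ne\omega$ are independent. They have bounded independent entries and satisfy $\mathbb Ey_\alpha y_\alpha^\top=I$. By Hoeffding's inequality and a union bound, for large $D$ we can fix the random choices so that, for every $\omega$ and all distinct $\alpha,\alpha'\ne\omega$,
$$\big|\|y_\alpha\|^2-D\big|\le\eta D,\qquad|\langle y_\alpha,y_{\alpha'}\rangle|\le\eta D,\qquad\Big\|\frac1T\sum_{l\in[T]}y_ly_l^\top-I\Big\|=o(1).$$
The last bound follows entry by entry, because $T$ is exponential in $D$. The first bound shows that the $s_\alpha$ are distinct, so the $T$ clusterings are distinct.

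The limiting scatter matrix of $C_1$ is block diagonal and nonsingular on a space of dimension $2D+1\ge m-2$. It equals $(2T/D)(1+o(1))I$ on the axis block and $2T(I+o(1))$ on the other block. Up to a common scale, the limiting distances $d_1$ therefore satisfy the following.

- The points $\pm a_\omega$ have norm $O(D^{-1/2})$. All other points of $C_1$ have norm $1\pm O(\eta)$.
- Two points on the same half-axis are at distance $o(1)$.
- Any other two distinct non-special points of $C_1$ are at distance at least $\sqrt2-O(\eta)$.

By continuity, these statements hold for small $\zeta$. The points $\pm b_\alpha$ lie off the span of $C_1$, and the distances from $\mu_1$ to the axis points of $C_2$ tend to infinity as $\zeta\to0$. So the margin holds for small $\zeta$, and $a_\omega,b_\omega$ are the required central points.

*Answers.* Since $2\rho<\sqrt2$, we can choose $\eta$ so small that, for large $D$, the oracle answers a pair of distinct non-special points as follows. It returns $1$ if they share a half-axis, and $0$ otherwise. These answers do not depend on $\omega$. By (★), $\Omega(T)=e^{\Omega(m)}$ queries are necessary. ∎

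### C.4 Proof of Proposition 5

Let $\Lambda<\gamma$. For $x\in C_i$ and $y\notin C_i$,
$$\gamma d_i(x,\mu_i)\le\gamma d_i'(x,\mu_i)<d_i'(y,\mu_i)\le\Lambda d_i(y,\mu_i).$$
So Theorem 1 applies with margin $\gamma/\Lambda$.

For $\Lambda>\gamma$ we hide a singleton, as in the lower bounds of [4, 5]. Choose $\eta>0$ with $\Lambda^2>\gamma^2(1+\Lambda^2\eta^2)$. Draw $T=\lfloor e^{c\eta^2m}\rfloor$ uniform points $x_\alpha\in\{\pm1\}^m$. By Hoeffding's inequality, for small $c$ and large $m$ we can fix them with two properties:

- all pairwise inner products are at most $\eta m$ in absolute value;
- after deleting any one point, the mean has norm $o(1)$ and the covariance is $I+o(1)$ in operator norm.

For each $\alpha$, let $C_2=\{x_\alpha\}$ and let $C_1$ be the rest. Put $d_2'=d_2$. Define $d_1'$ by whitening $C_1$ and then stretching by $\Lambda$ along the image of $x_\alpha-\mu_1$. Members of $C_1$ have squared distance at most $(1+\Lambda^2\eta^2+o(1))m$ from $\mu_1$, while $x_\alpha$ has squared distance $(\Lambda^2+o(1))m$. So the $\gamma$-margin holds with distortion $\Lambda$. Every query that avoids $x_\alpha$ returns $1$, and (★) gives the bound $\Omega(T)=e^{\Omega(m)}$. ∎
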